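# Prisoner's Dilemma on Irregular Graphs with Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prisoner's dilemma on a network whose players imitate their neighbors, with a weak bias toward higher average payoff. Manshadi and Saberi proved that cooperation is favored on regular graphs of girth at least 7 once the benefit-to-cost ratio slightly exceeds the degree. We ask what girth guarantees when the degrees are arbitrary. We assume that the graph is connected and that the neighbors of any one node carry at most a third of the total degree.

On such a graph, with $n$ nodes and girth $g$, we show that the critical benefit-to-cost ratio is $O(n^{O(1/g)})$ from every mixed initial state. Hence it is bounded on trees and on graphs of logarithmic girth, however large the degrees are. No girth of order $o(\log n)$ suffices, even for planar graphs. In particular, there are planar graphs of arbitrarily large fixed girth on which the critical ratio for a random initial node or edge has order $\log n/\log\log n$. A second upper bound, in terms of the maximum average degree, shows that this order is the largest possible for planar graphs satisfying our assumption.

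## 1 Introduction

In the prisoner's dilemma, a cooperator gives up $c$ so that its partner gains $b$, and a defector gives nothing. When players on a network imitate successful neighbors, cooperators tend to be adjacent to one another. They can then be favored, provided $b/c$ exceeds a critical ratio that depends on the network.

Ohtsuki et al. [11] proposed that this ratio is about the average degree. Manshadi and Saberi [9] objected that such a rule leaves out the effect of short cycles. They considered $k$-regular graphs of girth at least 7, with $b/c>k^2/(k-1)$ and selection strength $n^{-(4+\gamma)}$. They proved that, for large $n$, a random adjacent pair of cooperators takes over more often than it would without selection.

That theorem assumes both regularity and large girth. If regularity is kept, girth turns out to play no role: the critical ratio for a single cooperator is $k(n-2)/(n-2k)$ on every connected $k$-regular graph with $n>2k$ [5, 6]. In this paper we keep the girth and drop regularity. Payoffs are averaged over neighbors and selection is weak. We also assume that the graph is *local*, meaning that the neighbors of any one node carry at most a third of the total degree. Some such condition is needed, since the star has no cycles and favors cooperation at no ratio. We prove three results for connected local graphs.

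1. **Logarithmic girth is enough.** For girth $g$ and every mixed initial state, the critical ratio is at most $\kappa n^{\kappa/g}$, where $\kappa$ is an absolute constant. One constant therefore works for all local trees.
2. **Smaller girth is not enough.** For every function $g(n)=o(\log n)$, the critical ratio is unbounded on planar graphs of girth at least $g(n)$. For fixed girth it can have order $\log n/\log\log n$, although every subgraph has average degree below $2g/(g-2)$. This holds when we start from a random node or, as in [9], from a random edge.
3. **The average degree rule survives as an upper bound.** The critical ratio is $O(\mu+\log n)$, where $\mu$ is the largest average degree of a subgraph. It is $O(\log n/\log\log n)$ when $\mu$ is bounded. It is at most $(1+o(1))\mu$ when $\mu/\log n\to\infty$ and each neighborhood carries a vanishing share of the total degree.

As in [9], we view the dynamics as a perturbation of the voter model. The critical ratio is then governed by the expected number of times each node changes its action. On an irregular graph these numbers can differ by powers of $n$, and the difficulty is to show that they do not concentrate on nodes whose neighbors have large degree. We show that they form an almost harmonic function. We then show that wherever this function falls steeply through nodes of large degree, two random walks must meet by going around a cycle. Long cycles limit how often this can happen.

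The closest earlier work is that of Allen et al. [2]. They express the critical ratio of any graph through the meeting times of random walks, and McAvoy and Allen [10] treat arbitrary initial states. Our starting point, Claim 3.5, is essentially their formula together with the expansion of Chen [5]. The formula involves the solution of a linear system, which Fotouhi et al. [8] solved for several families, including trees built from stars. Allen, Lippner and Nowak [3] bounded the ratio by the mean degree divided by the spectral gap, for large weighted expanders in which all nodes have the same total weight. Among unweighted graphs that class contains only regular ones, and they left open whether similar bounds hold for arbitrary graphs. Our bounds are for unweighted graphs and require neither regularity nor expansion.

## 2 Problem Definition and Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes and girth $g$, where $g=\infty$ for a tree. Let $d_i$ be the degree of $i$ and let $W=\sum_i d_i$. The transition matrix $P$ of the simple random walk is self-adjoint for the inner product $\langle x,y\rangle=\sum_i d_ix_iy_i$. Define
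$$
p_i=P^2(i,i)=\frac1{d_i}\sum_{j\sim i}\frac1{d_j},\qquad \alpha=\max_i\frac1W\sum_{j\sim i}d_j .
$$
Logarithms are natural.

We call $G$ **local** if $\alpha\le1/3$. When $g\ge5$, the sum $\sum_{j\sim i}d_j$ counts the nodes at distance 1 or 2 from $i$. Such a graph is therefore local if its average degree is at least 3, or if no node has more than two thirds of the other nodes within distance 2.

Let $\mu$ be the largest average degree of a subgraph of $G$. By the Moore bound of Alon, Hoory and Linial [4], a graph of average degree $d\ge2$ has at least $(d-1)^r$ nodes if its girth is at least $2r+1$. It has at least $2(d-1)^r$ nodes if its girth is at least $2r+2$. Consequently
$$
\mu\le1+n^{1/r}\ \text{ if } g\ge2r+1,\qquad \mu\le1+(n/2)^{1/r}\ \text{ if } g\ge2r+2. \tag{2.1}
$$

A state is a vector $x\in\{0,1\}^V$, where $x_i=1$ means that $i$ cooperates. For $b,c>0$, the payoff of $i$, averaged over its neighbors, is $u_i=b(Px)_i-cx_i$.

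**Weak Imitation of Success (WIS).** Each node updates at the times of an independent Poisson clock of rate 1. An updating node $i$ copies its neighbor $j$ with probability
$$
\frac1{d_i}\bigl(1+\epsilon\,(u_j-(Pu)_i)\bigr),\qquad 0\le\epsilon\le\frac1{b+c}.
$$
On a $k$-regular graph, the sequence of updates is the chain of [9], up to rescaling $b$ and $c$ by $k$. For $\epsilon=0$ the process is the voter model.

We write $X_t$ for the state at time $t$. An *initial condition* is any distribution of $X_0$ on the non-constant states. Let $\pi_\epsilon$ be the probability that all nodes eventually cooperate. In the voter model, $M(X_t)=\sum_id_iX_t^i$ is a martingale, so $\pi_0=\mathbb E M(X_0)/W$.

Unless stated otherwise, expectations involving $X_t$ refer to the voter model. Put
$$
B=\mathbb E\int_0^\infty\langle X_t,(P-P^3)X_t\rangle\,dt,\qquad C=\mathbb E\int_0^\infty\langle X_t,(I-P^2)X_t\rangle\,dt .
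$$
By Claim 3.5 below, the derivative of $\pi_\epsilon$ at $\epsilon=0$ is $(bB-cC)/W$, and $B>0$ on every local graph. The **critical ratio** is $\theta=C/B$. For all sufficiently small $\epsilon>0$, we have $\pi_\epsilon>\pi_0$ if $b/c>\theta$, and $\pi_\epsilon<\pi_0$ if $b/c<\theta$. On the star, $P^3=P$ and so $B=0$.

## 3 Main Theorems

**Theorem 3.1.** *There is an absolute constant $\kappa$ such that, on every local graph and for every initial condition,*
$$
\theta\le\kappa\,n^{\kappa/g}.
$$
*In particular, $\theta\le\kappa$ on every local tree.*

This gives a statement of the same form as the theorem of [9], at the same selection strength, without regularity.

**Corollary 3.2.** *Fix $\delta,\gamma>0$ and $b,c>0$ with $b/c>\kappa e^{\kappa/\delta}$, and let $\epsilon=n^{-(4+\gamma)}$. There is a constant $f>0$ such that, for all large $n$, every local graph of girth at least $\delta\log n$ and every initial condition satisfy*
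$$
\pi_\epsilon\ge\pi_0+\frac{\epsilon}{n}f.
$$

The next bound does not involve the girth.

**Theorem 3.3.** *On every local graph, for every initial condition and every $\eta>0$,*
$$
\theta\le\frac1{1-9\alpha/4}\left[(1+\eta)(\mu+9)+\frac{4\log(5n^2)}{\log(1+2\eta)}\right].
$$

With $\eta=\min\{1,\sqrt{(\log n)/\mu}\}$, the bracket is $\mu+O(\sqrt{\mu\log n}+\log n)$. If $\mu$ is bounded, as it is for planar graphs, then $\eta=\sqrt{\log n}$ gives $\theta=O(\log n/\log\log n)$.

**Theorem 3.4.** *For all integers $k\ge12$ and $L\ge2$ there is a local planar graph of girth $g=2L+2$, with $\log n=\Theta(gk\log k)$, on which $\theta=\Omega(k)$. This holds when the initial cooperators are one uniformly random node, and also when they are the endpoints of a uniformly random edge. The implied constants are absolute.*

For fixed $L$ and growing $k$, this gives $\theta=\Omega_g(\log n/\log\log n)$, matching Theorem 3.3. For fixed $k$ and growing $L$, the girth is $\Omega_k(\log n)$, so it eventually exceeds any given function that is $o(\log n)$. Since $k$ is arbitrary, the order of the girth in Corollary 3.2 cannot be lowered, whatever constant is chosen for $b/c$.

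**Main Proof Ideas.** For the voter model, define
$$
\tau(u,v)=\mathbb E\int_0^\infty\mathbb I(X_t^u\ne X_t^v)\,dt,\qquad a_i=\frac1{d_i}\sum_{j\sim i}\tau(i,j).
$$
Thus $a_i$ is the expected number of times that $i$ changes its action. Let
$$
A=\sum_id_ia_i=2\sum_{uv\in E}\tau(u,v),\qquad S=\sum_id_ip_ia_i=\sum_j(Pa)_j,
$$
and let $\Gamma=\mathbb E\bigl[M(X_0)(W-M(X_0))\bigr]/W$.

**Claim 3.5.** *For every $G$ and every initial condition:*

*(i) If $\epsilon(b+c)\le1/(8W)$, then $\bigl|W(\pi_\epsilon-\pi_0)-\epsilon(bB-cC)\bigr|\le32\,\epsilon^2(b+c)^2W^4$.*

*(ii) $S-\frac94\Gamma\le2B\le S$ and $A-2\Gamma\le2C\le A$.*

*(iii) $\sum_id_i^2a_i=W\Gamma$ and $\Gamma\le\alpha S$.*

The proof is in Section 4. On a local graph the claim gives $B\ge S/8>0$ and
$$
\frac{A-2\Gamma}{S}\le\theta\le\frac1{1-9\alpha/4}\cdot\frac AS\le\frac{4A}S. \tag{3.1}
$$
Our task is therefore to compare $A$ with $S$. The first step, proved in Section 5, is that $a$ is almost harmonic.

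**Lemma 3.6.** $\displaystyle\sum_id_i\bigl(a_i-(Pa)_i\bigr)_+=\sum_id_i\bigl((Pa)_i-a_i\bigr)_+\le4S.$

Write $z=(a-Pa)_+$, so that $a\le Pa+z$. For every nonnegative vector $y$, integrating over its level sets gives $2\sum_{ij\in E}\min(y_i,y_j)\le\mu\sum_iy_i$. We take $y=Pa$ and use $\min(a_i,a_j)\le\min(y_i,y_j)+z_i+z_j$. Together with Lemma 3.6, this gives
$$
\sum_ia_i\le5S,\qquad 2\sum_{ij\in E}\min(a_i,a_j)\le(\mu+8)S. \tag{3.2}
$$
Since $A=\sum_{ij\in E}(a_i+a_j)$, it remains to control the edges along which $a$ changes by a large factor.

*Proof of Theorem 3.3.* For real $y\ge z>0$, considering separately $y\le(1+2\eta)z$ and $y>(1+2\eta)z$ shows that
$$
y+z\le2(1+\eta)z+\frac{(y-z)\log(y/z)}{\log(1+2\eta)}.
$$
Apply this to the values of $\tilde a=a+S/W$ at the two ends of each edge, and sum over the edges. The left side is at least $A$. By (3.2), the first terms on the right sum to at most $(1+\eta)(\mu+9)S$. The numerators of the second terms sum to
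$$
\langle(I-P)a,\log\tilde a\rangle\le4S\log\frac{\max\tilde a}{\min\tilde a}\le4S\log(1+5W)\le4S\log(5n^2),
$$
by Lemma 3.6 and (3.2). The theorem follows from (3.1). ∎

The term $\log n$ appears because $a$ can range over logarithmically many scales. We use the girth to show that each scale contributes little. Fix $K\ge250$ and put
$$
q_w=\frac1{d_w}\sum_{i\sim w,\ a_i\ge K^2a_w}a_i .
$$
We say that $w$ is **fed** if $q_w\ge a_w/4$. The following lemma is proved in Section 6.

**Lemma 3.7.** *Let $r\ge1$ be an integer with $g>2r$, and let $\lambda>0$. Let $U$ be the set of fed nodes $w$ with $\lambda\le a_w<K\lambda$, $d_w\ge10^4$ and $p_w\le10^{-4}$. Then*
$$
\sum_{w\in U}d_wa_w\le\frac{1152\,A}{r}.
$$

*Proof of Theorem 3.1.* If $g$ is finite, let $r=\lfloor(g-1)/2\rfloor$, so that $r\ge g/4$. For a tree, let $r$ be arbitrarily large. If $r<5000$, the theorem follows from $p_i\ge1/n$, which gives $A\le nS$. Otherwise, take
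$$
K=\max\{250,\ (5W)^{5000/r}\}.
$$

We first bound the sum of $d_wa_w$ over the fed nodes.

- The nodes with $a_w<S/W$ contribute at most $S$.
- The nodes with $p_w>10^{-4}$ contribute at most $10^4S$.
- The nodes with $d_w<10^4$ contribute at most $5\cdot10^4S$, by (3.2).
- The remaining values $a_w$ lie in $[S/W,5S]$. This interval is covered by at most $1+\log(5W)/\log K\le r/2500$ intervals of the form $[\lambda,K\lambda)$. By Lemma 3.7, the remaining fed nodes contribute at most $A/2$.

Now write $A=\sum_w\sum_{i\sim w}a_i$. A term with $a_i<K^2a_w$ is at most $K^2\min(a_i,a_w)$, so these terms sum to at most $K^2(\mu+8)S$. The other terms sum to $\sum_wd_wq_w$. Since $q\le Pa$, Lemma 3.6 gives
$$
\sum_wd_wq_w\le\frac A4+\sum_{w\text{ fed}}d_w(Pa)_w\le\frac A4+4S+\sum_{w\text{ fed}}d_wa_w\le\frac{3A}4+10^5S.
$$
Hence $A\le4\bigl(K^2(\mu+8)+10^5\bigr)S$. The theorem follows from (2.1), (3.1) and $W\le n^2$. ∎

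*Proof of Corollary 3.2.* Theorem 3.1 gives $\theta\le\kappa e^{\kappa/\delta}$, and (2.1) gives $W=O_\delta(n)$. Since $X_0$ is not constant, $\Gamma\ge1/2$, and so $B\ge S/8\ge3\Gamma/8\ge3/16$. Thus $bB-cC=(b-c\theta)B$ is at least a positive constant. As $\epsilon W^4\to0$, Claim 3.5(i) completes the proof. ∎

## 4 Proof of Claim 3.5

Let $\mathcal L_\epsilon$ be the generator of WIS. In the voter model, node $i$ flips at rate $\varphi_i(x)=\sum_jP(i,j)\,\mathbb I(x_i\ne x_j)$. Under WIS, this rate changes by at most $\epsilon(b+c)\varphi_i(x)$. Let $\partial(x)$ be the number of edges whose endpoints disagree. Then $\partial(x)=\langle x,(I-P)x\rangle=\frac12\sum_id_i\varphi_i(x)$.

**Part (i).** The updating rule gives $\mathcal L_\epsilon M=\epsilon F$, where
$$
F(x)=\langle x,u\rangle-\langle Px,Pu\rangle=\langle x,(I-P^2)(bP-cI)x\rangle.
$$
The spectrum of $P$ lies in $[-1,1]$, so $|F|\le2(b+c)\partial$. Every flip rate is at least $\varphi_i/2$, and therefore
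$$
\mathcal L_\epsilon(M^2)\ge2\epsilon MF+\tfrac12\sum_id_i^2\varphi_i\ge\tfrac12\partial .
$$
By Dynkin's formula, the expectation of $\int_0^\infty\partial(X_t)\,dt$ under WIS is at most $2W^2$. This includes the case $\epsilon=0$.

Let $\psi(x)$ be the value of $bB-cC$ for the initial state $x$. Then $\mathcal L_0\psi=-F$, the function $\psi$ vanishes at the two constant states, and $|\psi|\le4(b+c)W^2$. Hence
$$
|\mathcal L_\epsilon(M+\epsilon\psi)|=\epsilon\,|(\mathcal L_\epsilon-\mathcal L_0)\psi|\le16\,\epsilon^2(b+c)^2W^2\,\partial .
$$
Dynkin's formula for $M+\epsilon\psi$ under WIS proves (i).

**Part (ii).** For every self-adjoint matrix $Q$,
$$
\mathcal L_0\langle x,Qx\rangle=-2\langle x,Q(I-P)x\rangle+\sum_id_iQ(i,i)\varphi_i(x).
$$
We integrate this identity for $Q=P+P^2$ and for $Q=I+P$. In both cases $\mathbb E\langle X_\infty,QX_\infty\rangle=2W\pi_0=2\,\mathbb E\langle X_0,X_0\rangle$. We obtain
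$$
2B=S-\mathbb E\langle X_0,(2I-P-P^2)X_0\rangle,\qquad 2C=A-\mathbb E\langle X_0,(I-P)X_0\rangle .
$$
Both matrices annihilate the constant vectors. Their spectra lie in $[0,9/4]$ and $[0,2]$, respectively. The component of $X_0$ orthogonal to the constants has expected squared norm $\Gamma$, which proves (ii).

**Part (iii).** Integrating $\mathcal L_0(M^2)=\sum_id_i^2\varphi_i$ gives $\sum_id_i^2a_i=W\Gamma$. By Cauchy–Schwarz, $d_ip_i\ge d_i^2/\sum_{j\sim i}d_j\ge d_i^2/(\alpha W)$. Hence $S\ge\Gamma/\alpha$. ∎

### 4.1 Pairwise Disagreement in the Voter Model

We record three properties of $\tau$ for later use. First, it satisfies the triangle inequality, by its definition.

Second, let $\sigma(u,v)=\mathbb P(X_0^u\ne X_0^v)$. Integrating the time derivative of $\mathbb P(X_t^u\ne X_t^v)$ gives
$$
2\tau(u,v)=\sigma(u,v)+\sum_yP(u,y)\tau(y,v)+\sum_yP(v,y)\tau(u,y),\qquad u\ne v. \tag{4.1}
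$$
Let $Y_t$ and $Y'_t$ be independent random walks with jump rate 1, and let $T$ be their first meeting time. Equation (4.1) says that $\tau(Y_t,Y'_t)$ has drift $-\sigma(Y_t,Y'_t)$ before $T$. Stopped at $T$, it is a bounded nonnegative supermartingale.

Third, by the triangle inequality, the two sums in (4.1) are at least $a_u-\tau(u,v)$ and $a_v-\tau(u,v)$. Therefore
$$
a_u+a_v\le4\tau(u,v),\qquad u\ne v. \tag{4.2}
$$

## 5 Proof of Lemma 3.6

The two sums in the lemma are equal because $\sum_id_i(a-Pa)_i=0$. We bound the second one.

Let $H_t=e^{-t(I-P)}$ and $m_t=X_t-X_0-\int_0^t(P-I)X_s\,ds$. Then
$$
X_t=H_tX_0+\int_0^tH_{t-s}\,dm_s .
$$
The coordinates of $m_t$ are martingales with no simultaneous jumps, so they are orthogonal. The quadratic variation of coordinate $v$ counts the flips of $v$. Hence
$$
\mathbb E(X_t^i-X_t^j)^2\ge\sum_v\int_0^t\bigl(H_{t-s}(i,v)-H_{t-s}(j,v)\bigr)^2\,\mathbb E\varphi_v(X_s)\,ds .
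$$
Integrating over $t$ gives
$$
\tau(i,j)\ge\sum_va_v\int_0^\infty\bigl(H_t(i,v)-H_t(j,v)\bigr)^2dt. \tag{5.1}
$$

Put $J=\int_0^\infty e^{-t}H_t\,dt=\sum_{\ell\ge0}2^{-\ell-1}P^\ell$. Using $z^2\ge2e^{-t}z-e^{-2t}$ and $J(i,i)\ge1/2$, we get
$$
\int_0^\infty\bigl(H_t(i,i)-H_t(j,i)\bigr)^2dt\ge2J(i,i)-2J(j,i)-\tfrac12\ge\tfrac12-2J(j,i).
$$
For an edge $ij$, we keep only the terms $v=i$ and $v=j$ in (5.1). This gives
$$
a_i+a_j-2\tau(i,j)\le4a_iJ(j,i)+4a_jJ(i,j).
$$
The left side, summed over $j\sim i$, equals $d_i((Pa)_i-a_i)$. The right side is nonnegative, so
$$
\sum_id_i\bigl((Pa)_i-a_i\bigr)_+\le8\sum_ia_i\sum_{j\sim i}J(j,i)=8\sum_id_ia_i\,(PJ)(i,i).
$$
Finally, $P(i,i)=0$, and the spectral theorem gives $P^\ell(i,i)\le p_i$ for $\ell\ge2$. Thus $(PJ)(i,i)\le p_i/2$, and the last sum is at most $4S$. ∎

## 6 Proof of Lemma 3.7

We choose a random subset $Z$ of $U$. We show that a walk leaving $Z$ has a constant chance of traveling distance $r$ before it returns to $Z$. We then bound the total distance traveled in terms of $A$.

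### 6.1 Two Walks Rarely Visit $Z$ Before They Meet

Put $\Lambda=K^2\lambda$, and start $Y,Y'$ at distinct nodes $u,v$. Let $\zeta$ be the first time that one of them is at a node $i$ with $a_i\ge\Lambda$, and let $T'=\min(T,\zeta)$. The node at which the walks meet is occupied by one of them just before $T$, so $\zeta\ne T$. By (4.2) and optional stopping,
$$
\mathbb E\bigl[a_{Y_\zeta}+a_{Y'_\zeta};\ \zeta<T\bigr]\le4\tau(u,v). \tag{6.1}
$$
In particular, $\mathbb P(\zeta<T)\le4\tau(u,v)/\Lambda$.

Suppose that a walk is at $w\in U$ before time $T'$. It jumps to each neighbor at rate $1/d_w$. Every neighbor $i$ counted in $q_w$ has $a_i\ge\Lambda$. A jump to such a neighbor therefore occurs at time $\zeta<T$, and it contributes at least $a_i$ to the random variable in (6.1). These contributions accrue at rate at least $q_w\ge a_w/4$. Hence
$$
\sum_{w\in U}a_w\;\mathbb E\int_0^{T'}\mathbb I\bigl(w\in\{Y_t,Y'_t\}\bigr)\,dt\le16\,\tau(u,v). \tag{6.2}
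$$
Each position of the pair is held for mean time $1/2$. It follows that
$$
\sum_{w\in U}a_w\,\mathbb P(\text{a walk visits }w\text{ before }T')\le32\,\tau(u,v).
$$

Let $Z$ contain each $w\in U$ with probability $a_w/\Lambda<1/K$, independently of the other nodes and of the walks. Let $\mathcal E(Z)$ be the event that $\zeta<T$ or that a walk visits $Z$ before $T'$. Averaging over $Z$ and the walks,
$$
\mathbb P(\mathcal E(Z))\le36\,\tau(u,v)/\Lambda. \tag{6.3}
$$
Outside $\mathcal E(Z)$, we have $T'=T$, and neither walk visits $Z$ during $[0,T]$. By independence, the bound (6.3) also holds for $\mathcal E(Z\setminus\{w\})$ conditionally on $w\in Z$.

### 6.2 A Walk Leaving $Z$ Often Travels Far

Suppose $Z$ is nonempty. For a walk started outside $Z$, call the last node it visits before it first enters $Z$ its *exit node*.

Fix $w\in Z$. For $j\sim w$, let $\mathcal N_j$ be the set of nodes within distance $r-1$ of $j$ in $G-w$. Since $g>2r$, these $d_w$ sets are disjoint. Define
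$$
\chi_w(Z)=\frac1{d_w}\sum_{j\sim w,\ j\notin Z}\mathbb P_j(\text{the exit node is not in }\mathcal N_j).
$$
We claim that, for every $w\in U$,
$$
\mathbb E[\chi_w(Z)\mid w\in Z]\ge1/32. \tag{6.4}
$$

Condition on $w\in Z$. Start $Y$ at $w$ and $Y'$ at a uniformly random neighbor of $w$. The mean initial value of $\tau$ is $a_w<\Lambda/K$. By (6.2), the expected time before $T'$ during which a walk is at $w$ is at most 16. Call a jump out of $w$ at a time in $[0,T']$ a *departure*. Since the jump rate is 1, the expected number of departures is also at most 16. Neither quantity depends on $Z$. One of the following three cases occurs.

**Case 1: $\mathcal E(Z\setminus\{w\})$ occurs.** By (6.3), this has probability at most $36/K\le0.144$.

**Case 2: it does not occur, and the walks meet at $w$.** At time $T=T'$, one walk is at $w$ and the other jumps to $w$ from a neighbor $y$. While a walk is at $w$, such jumps with $d_y\ge100$ occur at rate at most $1/100$. They account for probability at most $0.16$.

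Now suppose $d_y<100$. The jumping walk completes an excursion from $w$ that began at time 0 or at a departure. The expected number of such excursions is at most 17. By reversibility, the last node of a complete excursion is a uniformly random neighbor of $w$. The fraction of neighbors with degree below 100 is at most $100p_w\le0.01$. By the strong Markov property at the start of each excursion, this possibility has probability at most $0.17$.

**Case 3: it does not occur, and the walks meet elsewhere.** There is at least one departure. At the last one, the other walk is at some node $y\notin Z$, and the two walks go on to meet without visiting $Z$.

Fix $Z$, and consider any departure at which the other walk is at a node $y\notin Z$. The departing walk moves to a uniformly random neighbor $j$ of $w$, and only $j\notin Z$ is relevant. Let the two walks move together once they meet. If they meet before visiting $Z$, they have the same exit node. The probability of such a meeting is therefore at most
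$$
\mathbb P_j(\text{the exit node is not in }\mathcal N_j)+\mathbb P_y(\text{the exit node is in }\mathcal N_j).
$$
Since the sets $\mathcal N_j$ are disjoint, averaging over $j$ gives at most $\chi_w(Z)+1/d_w$. Summing over departures, Case 3 has probability at most $16(\chi_w(Z)+10^{-4})$ for this $Z$.

Adding the three cases,
$$
1\le0.144+0.33+0.0016+16\,\mathbb E[\chi_w(Z)\mid w\in Z].
$$
This proves (6.4).

### 6.3 Bounding the Distance Traveled

We use the standard interpretation of hitting probabilities as electrical potentials [1]. Fix a nonempty $Z$. Let $e=jw$ be an edge with $j\notin Z$ and $w\in Z$. For $v\notin Z$, let $\nu_e(v)$ be the probability that a walk from $v$ first enters $Z$ through $e$.

Let $\mathcal G(v,j)$ be the expected number of visits to $j$ by this walk before it enters $Z$. Reversibility gives
$$
\nu_e(v)=\mathcal G(v,j)/d_j=\mathcal G(j,v)/d_v.
$$
Now start a walk at $j$ and stop it on entering $Z$. By the last identity, its expected net number of crossings of an edge $uv$ of $G-Z$, from $u$ to $v$, is $\nu_e(u)-\nu_e(v)$.

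The distance from $j$ in $G-Z$ changes by at most 1 along an edge. The expected distance from $j$ to the exit node is therefore at most $\sum_{uv}|\nu_e(u)-\nu_e(v)|$, where the sum is over the edges of $G-Z$. An exit node outside $\mathcal N_j$ is at distance at least $r$. Summing over $e$,
$$
r\sum_{w\in Z}d_w\chi_w(Z)\le\sum_{uv\in E(G-Z)}\ \sum_e|\nu_e(u)-\nu_e(v)|\le2\sum_{uv\in E}\mathbb P_{u,v}(\mathcal E(Z)\mid Z).
$$
For the second inequality, let the walks from $u$ and $v$ move together after they meet. Outside $\mathcal E(Z)$, they then enter $Z$ through the same edge.

The resulting bound is trivial when $Z$ is empty. We take the expectation over $Z$ and use (6.3) and (6.4):
$$
\frac r{32}\sum_{w\in U}\frac{a_w}{\Lambda}\,d_w\le\frac{72}\Lambda\sum_{uv\in E}\tau(u,v)=\frac{36A}\Lambda .
$$
This proves the lemma. ∎

## 7 WIS on Planar Graphs with Sublogarithmic Girth

In this section we prove Theorem 3.4. The example consists of two very large stars that communicate through the roots of two deep trees. Disagreement must cross every level of the trees. Each level adds a fixed amount to $A$, but only about a $1/k$ share of that amount to $S$.

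**The graph.** Put $R=kL$. Take a complete $k$-ary tree of depth $R$, and call its nodes at depth $R$ *gates*. Attach $L^3$ pendant nodes to each gate. Join the gates to a new node $h$, the *hub*, by internally disjoint paths of length $L$. Take a second copy of this graph, with hub $h'$, and join the two roots by an edge. Let $m$ be the number of edges so far. Finally, attach $N=m^3$ pendant nodes to each hub.

The graph is planar and has girth $2L+2$. We have $m\ge k^RL^3$ and $m=O(k^RL^3)$, so $\log n=\Theta(Lk\log k)$. Also $W=4N+2m\le5N$. The neighbors of any node have total degree at most $N+2m\le W/3$, so the graph is local.

Put $s=1$ if we start from a random node, and $s=N$ if we start from a random edge. In both cases,
$$
\sigma(u,v)\le s/N\ \text{ for all }u,v,\qquad \Gamma\le3s.
$$
Claim 3.5(iii) then gives $a_h\le15s/N$ and $d_ha_h\le15s$.

**A lower bound on $A$.** With probability at least $1/2$, the initial node or edge is pendant at a hub. Condition on such an initial state, say at $h$. Then $M(X_0)\ge s$.

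For $1\le\ell\le R$, let $D_\ell$ be the half of the graph that contains $h$, without its tree nodes of depth less than $\ell$. This set has total degree at most $W/2$. The expectation of $\sum_{i\in D_\ell}d_iX_t^i$ thus falls from $M(X_0)$ at time 0 to at most $M(X_0)/2$ in the limit.

The drift of this sum is, in absolute value, at most the number of disagreeing edges that leave $D_\ell$. Hence the edges between depths $\ell-1$ and $\ell$ have total expected disagreement time at least $s/2$. Summing over $\ell$ and removing the conditioning,
$$
A\ge Rs/2. \tag{7.1}
$$

**An upper bound on $S$.** Every tree node of depth at most $R-2$ has $p_i=1/(k+1)$. We show that $\tau$ sums to $O(sL)$ over the edges incident to the other nodes. By symmetry, it suffices to treat the half containing $h$. The pendant edges at $h$ contribute at most $d_ha_h\le15s$. Put $\beta=sLk^{-R}$, and note that $s/N\le\beta/L^3$.

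For $v\ne w$, equation (4.1) and the triangle inequality give $\tau(v,w)\le\sum_yP(v,y)\tau(y,w)+s/N+a_w$. So if a walk $Y$ from $v$ is stopped at a stopping time $\rho$ no later than its first visit to $w$, then
$$
\tau(v,w)\le\mathbb E\,\tau(Y_\rho,w)+(s/N+a_w)\,\mathbb E\rho. \tag{7.2}
$$
We also use the commute time identity [1]: the expected round trip time between two nodes equals twice the number of edges times their effective resistance.

*The last two levels of the tree.* By symmetry, a current between the hubs splits equally among the edges at each level, and equally among the $k^R$ paths in each half. The effective resistance between the hubs is therefore
$$
1+2\sum_{\ell=1}^Rk^{-\ell}+2Lk^{-R}\in[1,2].
$$
A walk from $h'$ reaches $h$ in expected time at most $10N$, so (7.2) gives $\tau(h',h)=O(s)$.

The probability of hitting $h'$ before $h$ is the potential of a current of size at most 1. It is at most $(L+1)k^{-R}$ at depth $R-1$, at the gates, at their pendant nodes, and on the paths. It is at most $(L+1+k)k^{-R}$ at depth $R-2$.

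From any of these nodes, a walk reaches a hub in expected time at most $2m^2$, since it uses none of the pendant edges at the hubs before then. We apply (7.2) with $w=h$ and use $m^2/N\le k^{-R}$. This gives
$$
\tau(v,h)=O(k\beta)\ \text{ at depth }R-2,\qquad \tau(v,h)=O(\beta)\ \text{ at the other listed nodes}. \tag{7.3}
$$
By the triangle inequality, the last two levels of tree edges contribute $k^{R-1}O(k\beta)+k^RO(\beta)=O(sL)$.

*The pendant edges at a gate $w$.* Let $\bar\tau$ be the average of $\tau(w,y)$ over the pendant nodes $y$ of $w$. By (4.1), the average of $\tau(y,y')$ over ordered pairs of these nodes is at most $\bar\tau+s/(2N)$.

Now average (4.1) over the pairs $(w,y)$. The two other neighbors of $w$ each have weight at most $L^{-3}$, and (7.3) applies to them. We get
$$
2\bar\tau\le\frac sN+\bar\tau+\frac s{2N}+O(\beta/L^3).
$$
Thus $\bar\tau=O(\beta/L^3)$. The pendant edges at $w$ contribute $O(\beta)$, and by (7.3) we also have $a_w=O(\beta/L^3)$.

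*The path $w=v_0,v_1,\dots,v_L=h$.* A walk on this path reaches an endpoint in expected time at most $L^2$. For $0\le y\le z\le L$, put
$$
\Phi(y,z)=\tau(v_y,v_z)-\frac{z-y}{L}\,\tau(w,h).
$$
Applying (7.2) with each endpoint as the target gives $\Phi(y,z)\le O(\beta/L)$ when $y=0$ or $z=L$. Also $\Phi(y,y)=0$.

Run two independent walks from the ends of an edge of the path, until they meet or one of them is at an endpoint. This takes expected time at most $L^2$. Until then $z-y$ is a martingale, so by (4.1) the drift of $\Phi$ is at least $-s/N$. The initial value of $\Phi$ is therefore at most $O(\beta/L)+L^2s/N=O(\beta/L)$. Since $\tau(w,h)=O(\beta)$, each edge of the path has $\tau=O(\beta/L)$, and the whole path contributes $O(\beta)$.

**Conclusion.** There are $k^R$ gates in each half, and $k^R\beta=sL$. Together with (7.1), the bounds above give
$$
S\le\frac A{k+1}+O(sL)=O(A/k).
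$$
Since $R\ge24$, we also have $2\Gamma\le6s\le A/2$. By (3.1), $\theta\ge A/(2S)=\Omega(k)$. ∎

## 8 Discussion

### 8.1 Relation to Death–Birth Updating

In the death–birth rule of [2, 11], an updating node copies its neighbor $j$ with probability proportional to a fitness such as $1+\epsilon u_j$. As observed in [9], this rule agrees with WIS to first order in $\epsilon$. The two rules have the same critical ratio, so Theorems 3.1, 3.3 and 3.4 apply to death–birth updating with averaged payoffs. On irregular graphs, total payoffs define a different model, which we have not treated.

### 8.2 Sharpness of the Bounds

On a local $k$-regular graph, $A=kS$, so (3.1) gives $\theta\ge k-2\alpha$. For $k\ge3$ there are $k$-regular graphs of girth at least $g$ with $k^{O(g)}$ nodes [7]. The exponent in Theorem 3.1 is therefore optimal up to the value of $\kappa$. Our value of $\kappa$ is very large, and we have not tried to reduce it.

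For $g\in\{6,8,12\}$ we also obtain the exact leading constant. Write $g=2r+2$. By Theorem 3.3 and (2.1), every sequence of graphs with girth at least $g$ and $\alpha\to0$ satisfies
$$
\theta\le(1+o(1))(n/2)^{1/r}.
$$
For each prime power $q$, the incidence graphs of the classical generalized polygons have these girths, are $(q+1)$-regular, and have $2(1+q+\dots+q^r)$ nodes. They attain the bound asymptotically.

One gap remains for planar graphs. Put $\ell=(\log n)/g$. The graphs of Theorem 3.4 have $\theta=\Omega(\ell/\log\ell)$. For local planar graphs, our upper bound is the smaller of $O(e^{\kappa\ell})$ and $O(\log n/\log\log n)$. These results determine the worst order for fixed $g$, and they show that the worst case stays bounded exactly when $\ell$ does. We do not know whether $\ell/\log\ell$ is the correct order in between.
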